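\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}{\mathrm{L}_2}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Dom}{\operatorname{Dom}}

\title{On semi-separability and separation of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one space dimension, suitable orthonormal bases represent derivatives by semi-separable matrices, and this makes the linear algebra of spectral methods fast. We ask when the same can happen in a bounded domain in $d\geq2$ dimensions. Let $H$ be a symmetric second-order elliptic operator with zero Dirichlet conditions and $V$ a non-constant potential, with all coefficients analytic up to the boundary. Suppose that a discretisation, convergent in the norm-resolvent sense for $H$ and strongly for $V$, represents both operators in one orthonormal basis by semi-separable matrices of bounded rank, or by hierarchically semi-separable ones with a common tree. We prove that $V$ is then locally a separating coordinate for $H$. For the Laplacian in a convex domain we find all such cases: the domain is a product in Cartesian, cylindrical or spherical coordinates, $V$ depends on a single linear or radial coordinate, and rank one suffices. In a simplex there are none. For the Laplacian and generic $V$, every spectrally accurate Galerkin method with $N$ unknowns has rank at least $N^{1-1/d-o(1)}$ in every orthonormal basis, and this exponent is sharp.
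\end{abstract}

\tableofcontents

\section{Introduction}

This paper addresses a question of numerical linear algebra that arises in the design of spectral methods: can an ingenious choice of basis carry semi-separability from one space dimension to several? The tools come from operator theory and noncommutative algebra.

\subsection{Two operators in one basis}

Throughout, $\Omega\subset\RR^d$ is bounded, open and connected, $d\geq2$, and
\[
  H=-\nabla\cdot(a\nabla)+q
\]
is given with zero Dirichlet conditions. The real symmetric matrix $a$ is positive definite and $q\geq0$. The potential $V$ is real and not constant, and $a,q,V$ are analytic in a connected neighbourhood $\mathcal O$ of $\overline\Omega$. We identify a function with the operator of multiplication by it.

The model problem is the Schr\"odinger equation $\ii\,\partial u/\partial t=Hu+\lambda(t)Vu$. An implicit time step calls for linear algebra with a discretisation of $H+\lambda V$, and $\lambda$ changes from step to step. Either operator on its own can be diagonalised. What is needed is a basis that suits both.

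A \emph{discretisation} consists of an $N$-dimensional space $\mathcal S_N\subset\LL(\Omega)$, with orthogonal projection $\Pi_N$, and self-adjoint operators $H_N,V_N$ on $\mathcal S_N$. A sequence of discretisations is \emph{convergent} if
\begin{equation}\label{eq:conv}
  \|H_N^{-1}\Pi_N-H^{-1}\|\to0,\qquad V_N\Pi_Nf\to Vf\quad\text{for all }f\in\LL(\Omega).
\end{equation}
This holds for Galerkin's method whenever $\mathcal S_N\subset\HH_0^1(\Omega)$ and the $\HH^1$ distance from each $f\in\HH^1_0(\Omega)$ to $\mathcal S_N$ tends to zero, because $H^{-1}:\LL\to\HH_0^1$ is compact. The spaces need not be nested, and \eqref{eq:conv} also allows methods that are not of Galerkin type.

\subsection{Semi-separability}

A matrix is \emph{semi-separable of rank at most $r$} if all its submatrices strictly above or strictly below the diagonal have rank at most $r$ (Vandebril, Van Barel \& Mastronardi 2008). For fixed $r$, linear systems with such matrices are solved in $O(N)$ operations; see Chen \& Olver (2026) for a recent algorithm.

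We allow a wider class. A \emph{cluster tree} is a binary tree of index sets whose root is $\{1,\ldots,N\}$, whose leaves are singletons, and in which every other node is the disjoint union of its two children. The \emph{rank of a discretisation} is the least $r\geq1$ for which there are an orthonormal basis $\varphi_1,\ldots,\varphi_N$ of $\mathcal S_N$ and a cluster tree with the following property: for every node, the blocks of $H_N$ and of $V_N$ with rows in the node and columns outside it have rank at most $r$. This is the hierarchically semi-separable format, optimised over all bases and all trees. Semi-separable matrices correspond to the tree of initial segments and singletons.

In one dimension much can be gained by choosing the basis well. The \emph{W-functions} $\sqrt w\,p_n$, where the $p_n$ are orthonormal polynomials for a weight $w$, have semi-separable differentiation matrices for Laguerre and ultraspherical weights (Iserles 2023). Iserles (2025) proved that Jacobi weights give rank two, and that ranks at most add when matrices are multiplied. He also pointed out that W-functions extend to parallelepipeds and simplexes. It is natural to hope that semi-separability extends with them.

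For nodal bases on grids it does not. There the ranks grow like the size of a separator, $N^{1-1/d}$. This phenomenon goes back to the lower bounds of Hoffman, Martin \& Rose (1973) for elimination, and it motivates the formats of Chandrasekaran, Epperly \& Govindarajan (2019) and Xia (2021). However, separator arguments concern the ordering of a given local basis. They say nothing about global bases, and it is a global basis that diagonalises the Laplacian in a square. Basis-independent constraints on matrices have been studied in operator theory, for instance by Voiculescu (1979) and M\"uller \& Tomilov (2020). We know of no earlier result that bounds the rank of a pair $H,V$ over all discretisations and all bases.

\subsection{A plan of this paper}

The starting point is the additivity of ranks. It implies that a basis which suits $H$ and $V$ suits every operator generated by them. In Section~2 we use it to turn convergent discretisations of bounded rank into operators that commute with this whole algebra up to finite rank.

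In Section~3 we prove that bounded rank forces separation of variables (Theorem~\ref{th:main}). Locally, with $v=V$ as one of the coordinates, $H$ takes the form $-\partial_vG(v)\partial_v+B_v$, where the $B_v$ act in the other coordinates and commute with each other. The boundary must respect these coordinates too. In Section~4 we deduce a necessary and sufficient condition for the Laplacian in a convex domain (Theorem~\ref{th:convex}).

Section~5 is quantitative. For Galerkin methods, under a non-degeneracy condition that is generic for the Laplacian, Theorem~\ref{th:growth} bounds the rank from below by a power of the inverse accuracy, even if the matrices are perturbed within that accuracy. For spectral methods the bound is $N^{1-1/d-o(1)}$, and W-functions attain the exponent. Section~6 discusses the scope of the results.

\section{Commutators of finite rank}

We shall use the following classical results.
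\begin{enumerate}
\item[F1.] (Pearson; Reed \& Simon 1979, Theorem XI.7.) If $V$ is bounded and self-adjoint with purely absolutely continuous spectrum, $T$ is bounded and $[V,T]$ is of trace class, then $\ee^{-\ii kV}T\ee^{\ii kV}$ converges strongly as $k\to\infty$.
\item[F2.] (Posner and Rowen; Rowen 1980.) If a complex algebra without zero divisors obeys a polynomial identity, then inverting its nonzero central elements gives a division algebra of finite dimension over its centre.
\item[F3.] (Wedderburn; Lam 2001, Theorem 16.9.) In such a division algebra, the minimal polynomial of $A$ over the centre factorises as $(z-A_m)\cdots(z-A_1)$, with each $A_i$ conjugate to $A$.
\item[F4.] Distributional solutions of a homogeneous elliptic equation with analytic coefficients are analytic.
\item[F5.] (Levi-Civita and Segre; Cecil \& Ryan 2015.) A connected hypersurface in $\RR^d$ with constant principal curvatures is an open part of a hyperplane or of a round cylinder $S^{k-1}\times\RR^{d-k}$, $2\leq k\leq d$.
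\end{enumerate}
The additivity of ranks enters through the identities
\begin{equation}\label{eq:leibniz}
  [A_1A_2,T]=A_1[A_2,T]+[A_1,T]A_2,\qquad [A^{-1},T]=-A^{-1}[A,T]A^{-1}.
\end{equation}
We also use repeatedly that a bound on the rank survives weak limits, since minors converge.

\subsection{Cuts}

Given a discretisation of rank at most $r$, set $\rho=4r$.

\begin{lemma}\label{le:tree}
Assign weights $\mu_n\in[0,1]$, with sum $M$, to the basis functions. The basis can be partitioned into at most $5M+1$ sets of weight at most $2$ so that the orthogonal projection $P$ onto the span of each set obeys $\rank[H_N,P]\leq\rho$ and $\rank[V_N,P]\leq\rho$.
\end{lemma}

\begin{proof}
The commutators have rank at most $2r$ for a node, hence at most $4r$ for a node with one of its descendants removed. Call a node heavy if its weight exceeds $1$, and light otherwise. We may assume that the root is heavy. The maximal light nodes partition the basis.

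There are $\ell\leq M$ minimal heavy nodes, and we take their $2\ell$ children as sets of the partition. The other maximal light nodes are children of nodes with exactly one heavy child, and these parents form at most $2\ell-1$ paths. Along each path, merge consecutive light children until the weight exceeds $1$, and then start a new group. This gives at most $M$ groups of weight in $(1,2]$ and at most one remainder per path. Each is a node with a descendant removed.
\end{proof}

We call an operator $T$ on $\LL(\Omega)$ a \emph{cut} if
\[
  0\leq T\leq\Id,\qquad \rank[H^{-1},T]\leq\rho,\qquad \rank[V,T]\leq\rho,\qquad \rank(T-T^2)<\infty.
\]

\begin{lemma}\label{le:cuts}
Suppose that there is a convergent sequence of discretisations of rank at most $r$. Let $u_1,\ldots,u_L$ satisfy $\sum_k|\langle f,u_k\rangle|^2\leq\|f\|^2$ for all $f\in\LL(\Omega)$. Then there are cuts $T_1,\ldots,T_J$ with
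\begin{equation}\label{eq:mass}
  \sum_{j=1}^JT_j=\Id,\qquad \sum_{k=1}^L\langle T_ju_k,u_k\rangle\leq2,\quad j=1,\ldots,J.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:tree} with $\mu_n=\sum_k|\langle\varphi_n,u_k\rangle|^2$, so that $M\leq L$. Along a subsequence the number of sets is a constant $J$ and the projections converge weakly to operators $T_j$. Put $R=H^{-1}$ and $R_N=H_N^{-1}\Pi_N$. Since $R_N\to R$ and $R$ has dense range, $\Pi_N\to\Id$ strongly. This gives \eqref{eq:mass}.

Let $P_N\to T$ be one of these sequences. By \eqref{eq:conv} and \eqref{eq:leibniz}, $[R,T]$ and $[V,T]$ are weak limits of operators of rank at most $\rho$. Since $R$ is compact, $R_N(\Id-P_N)\to R(\Id-T)$ strongly. Hence $TR(\Id-T)$ is the weak limit of the operators $P_NR_N(\Id-P_N)$, and has rank at most $\rho$. Thus
\[
  R(T-T^2)=TR(\Id-T)+[R,T](\Id-T)
\]
has finite rank, and $R$ is injective.
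\end{proof}

\subsection{The tangential algebra}

Define
\[
  X=\tfrac12[V,H]=a\nabla V\cdot\nabla+\tfrac12\nabla\cdot(a\nabla V),\qquad G=[X,V]=a\nabla V\cdot\nabla V,
\]
and, where $\nabla V\neq0$,
\[
  Y=\tfrac12(G^{-1}X+XG^{-1}),\qquad B=H+YGY.
\]
Then $Y$ is real and skew-symmetric, $[Y,V]=1$ and $GY+YG=2X$. Consequently $[B,V]=0$.

A \emph{box} is an open set $\NN$, with compact closure in $\{x\in\mathcal O:\nabla V\neq0\}$, which analytic coordinates $(v,s)$ map onto $I\times U$. Here $I$ is an interval, $U\subset\RR^{d-1}$ is a ball, $v=V$, and $s$ is constant along the trajectories of $a\nabla V$. Multiplying functions by the square root of the Jacobian, we identify $\LL(\NN)$ with $\LL(I\times U)$. Then $Y=\partial_v$ and
\begin{equation}\label{eq:normal}
  H=-\partial_v\,G\,\partial_v+B_v,
\end{equation}
where $B_v$ denotes $B$ at the level $v$. It is a second-order operator in $s$ alone, with analytic coefficients. It is elliptic, since the symbol $a\xi\cdot\xi-(a\nabla V\cdot\xi)^2/G$ of $B$ vanishes only for $\xi$ parallel to $\nabla V$.

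Let $\CC$ be the unital algebra generated by $V$ and by all $\mathrm{ad}_Y^kG$ and $\mathrm{ad}_Y^kB$, $k\geq0$. Its elements commute with all smooth functions of $V$, and $[Y,\CC]\subset\CC$. Their coefficients are analytic functions in $\mathcal O$ divided by powers of $G$. Therefore $\CC$ has no zero divisors, and a nonzero element of $\CC$ is nonzero in every box.

A \emph{boundary box} is one in which $\Omega\cap\NN$ equals $\{v<h(s)\}$ or $\{v>h(s)\}$ for a Lipschitz function $h:U\to I$. Functions in $\Omega$ are always extended by zero. With $\EE=\mathrm C_c^\infty(\Omega\cap\NN)$, the commutator of a differential operator $A$ with a bounded operator $T$ on $\LL(\Omega)$ is thus a map $[A,T]:\EE\to\mathcal D'(\NN)$.

\begin{lemma}\label{le:comm}
Let $\NN$ be a boundary box or a box contained in $\Omega$. For each $A\in\CC\cup\{Y\}$ there is a constant $\kappa(A)$ such that $[A,T]:\EE\to\mathcal D'(\NN)$ has rank at most $\kappa(A)\rho$ for every cut $T$. The same then holds in any smaller box.
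\end{lemma}

\begin{proof}
By \eqref{eq:leibniz} it suffices to treat $V$ and $H$, and the case of $V$ is immediate. If $w\in\Dom H$ and $[H^{-1},T]Hw=0$, then
\begin{equation}\label{eq:dom}
  Tw\in\Dom H,\qquad HTw=THw\quad\text{in }\Omega.
\end{equation}
So \eqref{eq:dom} holds on a subspace of codimension at most $\rho$. This settles the case $\NN\subset\Omega$.

Now let $\Omega\cap\NN=\{v<h(s)\}$; the other case is the same. As $X=\frac12[V,H]$, there is a subspace of $\EE$, of codimension at most a fixed multiple of $\rho$, on which $f=Tw$ obeys \eqref{eq:dom} and $Xf=TXw\in\HH_0^1(\Omega)$. We must show that, for such $f$, the distribution $Hf$ has no part concentrated on the boundary.

Both $f$ and $Xf$ lie in $\HH^1(\RR^d)$, so $\partial_v\nabla f$ is locally square integrable in $\NN$. Also $\nabla f=0$ for $v>h(s)$. Fix $\psi\in\mathrm C_c^\infty(\NN)$. Poincar\'e's inequality in $v$ shows that the $\LL$ norm of $\nabla f$ over $\operatorname{supp}\psi\cap\{h-2\varepsilon<v<h\}$ is $O(\varepsilon)$. Test the equation $Hf=THw$ against $\zeta_\varepsilon\psi$, where $\zeta_\varepsilon$ falls linearly from $1$ at $v=h-2\varepsilon$ to $0$ at $v=h-\varepsilon$. The term containing $\nabla\zeta_\varepsilon$ is $O(\varepsilon\cdot\varepsilon^{-1/2})$. Letting $\varepsilon\to0$ gives $Hf=THw$ in $\mathcal D'(\NN)$.
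\end{proof}

\section{Separation of variables}

Suppose that there is a convergent sequence of discretisations of rank at most $r$. We shall derive a contradiction in each of two cases.
\begin{enumerate}
\item[A.] The algebra $\CC$ is not commutative. We then choose any box $\NN\subset\Omega$.
\item[B.] There is a boundary box $\NN$ in which $h$ is not constant. We then shrink $I$ so that $\overline I\subset(\inf h,\sup h)$. Every slice $\{v\}\times U$ now meets both $\Omega$ and the complement of $\overline\Omega$.
\end{enumerate}
In both cases Sard's theorem allows us to shrink $I$ further, so that $\nabla V\neq0$ on $\overline\Omega\cap V^{-1}(\overline I)$.

Since $\nabla V\neq0$ almost everywhere, $V$ has purely absolutely continuous spectrum. The coarea formula gives inner products on its level sets such that
\[
  \langle\phi(V)f,g\rangle=\int\phi(v)\langle f,g\rangle_v\dd v .
\]
We write $\|\cdot\|_v$ for the corresponding norms.

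The idea is the following. A cut can divide the level sets only along small subspaces that are invariant under $\CC$. We construct a function $u$ that is orthogonal to all such subspaces. Each cut must then treat all the modulations $\ee^{\ii kV}u$ essentially alike, and this will be incompatible with \eqref{eq:mass}.

\subsection{A test function}

\begin{lemma}\label{le:pi}
If $\CC$ obeys a polynomial identity, then it is commutative.
\end{lemma}

\begin{proof}
Otherwise the division algebra in F2 has a non-central element $A$. Let its minimal polynomial have degree $m$. Subtracting a central element from $A$, we may assume that the coefficient of $z^{m-1}$ vanishes. By F3 there are conjugates $A_i$ of $A$ with $A_1+\cdots+A_m=0$. Clearing central denominators, we may assume that $A,A_i\in\CC$ and $A_iD_i=D_iA$ with nonzero $D_i\in\CC$. Principal symbols are multiplicative and commute, so every $A_i$ has the same order and principal symbol as $A$. Their sum therefore cannot vanish.
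\end{proof}

Let $\mathbb K=\mathbb C(v)$ be the field of rational functions, and let
$\mathcal M=\mathbb K\otimes_{\mathbb C[v]}\mathcal D'(\NN)$. This is a vector space over $\mathbb K$ on which $\CC$ acts linearly. A distribution is zero in $\mathcal M$ precisely when a nonzero polynomial in $V$ annihilates it. Fix an integer $n\geq\max\{1,\kappa(Y)\}\rho$.

\begin{lemma}\label{le:u}
There are a finite set $\mathcal B\subset\CC$ and a nonzero $u\in\EE$ with the following properties.
\begin{enumerate}
\item[(a)] If $g\in\LL(\Omega)$ lies in a $\mathcal B$-invariant subspace of $\mathcal M$ of dimension at most $n$ over $\mathbb K$, then $\langle g,u\rangle_v=0$ for almost every $v$.
\item[(b)] Let $\mathcal F\subset\mathcal D'(\NN)$ be a $\CC$-invariant subspace of dimension at most $n$ over $\mathbb C$ whose elements vanish outside $\overline\Omega$. Then $\langle f,\phi(V)u\rangle=0$ for all $f\in\mathcal F$ and all smooth $\phi$.
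\end{enumerate}
\end{lemma}

\begin{proof}
In case A, Lemma~\ref{le:pi} provides a set $\mathcal B=\{A_1,\ldots,A_{n^2+1}\}\subset\CC$ such that
\[
  Z=\sum_\tau\operatorname{sgn}(\tau)\,A_{\tau(1)}\cdots A_{\tau(n^2+1)}\neq0,
\]
where the sum is over all permutations. This expression is multilinear and alternating, so $Z$ annihilates every $\mathcal B$-invariant space of dimension at most $n$, over either field. Choose $u_0\in\EE$ with $u=Z^*u_0\neq0$. Then $\langle f,\phi(V)u\rangle=\langle Zf,\phi(V)u_0\rangle$, which proves (b). In (a) we have $p(V)Zg=0$ for some nonzero polynomial $p$. Hence $p(v)\langle g,u\rangle_v=0$ almost everywhere.

In case B, take $\mathcal B=\{B\}$ and any nonzero $u\in\EE$. In (a) there is a relation $\sum_{k=0}^np_k(V)B^kg=0$ with polynomials $p_k$, not all zero. For almost every $v$, a nonzero polynomial in $B_v$ thus annihilates $g(v,\cdot)$. By F4 this function is analytic in $U$. It vanishes on the open set where the slice leaves $\overline\Omega$, so it is zero.

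In (b), a nonzero $\mathcal F$ would contain a common eigenvector of $V$ and $B$. It has the form $\delta(v-v_0)f_0(s)$, where $f_0$ is an eigenfunction of $B_{v_0}$. The same argument gives $f_0=0$. Hence $\mathcal F=\{0\}$.
\end{proof}

We scale $u$ so that $\|u\|_v\leq1$ for all $v$. Then $\Theta\phi=\phi(V)u$ defines a contraction $\Theta:\LL(I)\to\LL(\Omega)$, with $(\Theta^*g)(v)=\langle g,u\rangle_v$. Given $L$, we apply Lemma~\ref{le:cuts} to
\[
  u_k=\Theta e_k,\qquad e_k(v)=|I|^{-1/2}\ee^{2\pi\ii kv/|I|},\qquad k=1,\ldots,L,
\]
and obtain cuts $T_1,\ldots,T_J$. In the rest of this section, positive constants $c,C$, with or without subscripts, are independent of $L$, $J$ and the cuts.

By F1, every cut has a strong limit
\[
  \widehat T=\lim_{k\to\infty}\ee^{-\ii kV}T\ee^{\ii kV},
\]
which commutes with $V$. Such limits are the polar symbols of the theory of hyponormal operators, due to Xia and Pincus (see Martin \& Putinar 1989). The corresponding limit for an operator of finite rank is zero, so $\widehat T$ is an orthogonal projection. The $\widehat T_j$ sum to the identity and are therefore mutually orthogonal. As they commute with functions of $V$, for almost every $v$ they contract $\|\cdot\|_v$ and the functions $\widehat T_ju$ are orthogonal in $\langle\cdot,\cdot\rangle_v$. Put
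\[
  m_j(v)=\|\widehat T_ju\|_v^2=\langle\widehat T_ju,u\rangle_v,\qquad\text{so that}\qquad\sum_jm_j(v)=\|u\|_v^2 .
\]

\subsection{Three estimates}

In the first two proofs we omit the index $j$.

\begin{lemma}\label{le:lip}
Each $m_j$ is Lipschitz in $I$, with $|m_j'|\leq C$.
\end{lemma}

\begin{proof}
Conjugation by $\ee^{\ii kV}$ fixes the elements of $\CC$ and changes $Y$ by a scalar. For $A\in\CC\cup\{Y\}$ we therefore have
\[
  [A,\ee^{-\ii kV}T\ee^{\ii kV}]=\ee^{-\ii kV}[A,T]\ee^{\ii kV}.
\]
By Lemma~\ref{le:comm}, $[A,\widehat T]$ has rank at most $\kappa(A)\rho$.

Let $A\in\CC$. The map $[A,\widehat T]$ commutes with $V$, so its finite-dimensional range is annihilated by $p(V)$ for some nonzero polynomial $p$. For $w\in\EE$ and $\psi\in\mathrm C_c^\infty(\NN)$, the integrable function
\[
  \theta(v)=\langle\widehat Tw,A^*\psi\rangle_v-\langle\widehat TAw,\psi\rangle_v
\]
thus satisfies $\int p\,\phi\,\theta\dd v=0$ for every smooth $\phi$. Hence $\theta=0$ and $[A,\widehat T]=0$.

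Since $[A,Y]\in\CC$, the Jacobi identity now shows that $[Y,\widehat T]$ commutes with every $A\in\CC$. Its range satisfies the hypotheses of Lemma~\ref{le:u}(b). Therefore $\langle[Y,\widehat T]u,\phi(V)u\rangle=0$ for all $\phi\in\mathrm C_c^\infty(I)$. As $Y=\partial_v$, this says that
\[
  m'=\langle\widehat Tu,Yu\rangle_v+\langle\widehat TYu,u\rangle_v
\]
in the sense of distributions. The right-hand side is at most $2\|u\|_v\|Yu\|_v$ in modulus.
\end{proof}

\begin{lemma}\label{le:small}
For every $j$ we have $\int_Im_j\dd v\leq C/L$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the space of polynomials $p$ such that $[A,T]p(V)u=0$ for every product $A$ of at most $\rho$ elements of $\mathcal B$. By Lemma~\ref{le:comm}, its codimension is at most $C$. For $p_1,p_2\in\mathcal P$ consider
\[
  g=p_2(V)Tp_1(V)u-p_1(V)Tp_2(V)u .
\]
For each such product $A$, including the empty one,
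\[
  Ag=\bigl(p_2(V)[T,p_1(V)]-p_1(V)[T,p_2(V)]\bigr)Au .
\]
By \eqref{eq:leibniz}, this lies in the $\mathbb K$-span of the range of $[V,T]$, whose dimension is at most $\rho$.

For $\ell=0,\ldots,\rho$, let $\mathcal M_\ell\subset\mathcal M$ be spanned by the $Ag$ with $A$ of length at most $\ell$. These spaces increase and have dimension at most $\rho$. Either $\mathcal M_0=\{0\}$, or $\mathcal M_\ell=\mathcal M_{\ell+1}$ for some $\ell$. In either case $g$ lies in a $\mathcal B$-invariant subspace of dimension at most $\rho$. Lemma~\ref{le:u}(a) gives $\Theta^*g=0$, that is,
\[
  p_2\,\Lambda p_1=p_1\,\Lambda p_2,\qquad\text{where}\quad\Lambda=\Theta^*T\Theta .
\]

Fix $p_2\neq0$ and put $\widetilde m=(\Lambda p_2)/p_2$. Then $\Lambda\phi=\widetilde m\phi$ on the closure of $\mathcal P$, which has codimension at most $C$ in $\LL(I)$. Every set of positive measure supports a nonzero element of this closure, and $\|\Lambda\|\leq1$, so $|\widetilde m|\leq1$. Thus $\Lambda-\widetilde m$ has rank at most $C$. Conjugating by $\ee^{\ii kv}$ and letting $k\to\infty$ gives $\widetilde m=\Theta^*\widehat T\Theta=m$. Finally, $\|\Lambda-m\|\leq1$, so \eqref{eq:mass} yields
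\[
  \frac L{|I|}\int_Im\dd v=\sum_{k=1}^L\langle me_k,e_k\rangle\leq\sum_{k=1}^L\langle Tu_k,u_k\rangle+C\leq2+C. \qedhere
\]
\end{proof}

\begin{lemma}\label{le:large}
For some $j$ we have $m_j\geq c$ on a subset of $I$ of positive measure.
\end{lemma}

\begin{proof}
For $w\in\LL(\Omega)$ put $\mathfrak t(w)=\int_{\mathcal O}|\nabla V\wedge\nabla w|^2\dd x$, with derivatives taken in the sense of distributions and the value $+\infty$ allowed. This form is lower semicontinuous in $\LL$. It involves only derivatives along level sets. Hence it is invariant under $\ee^{\ii kV}$ and can be written as $\int\mathfrak t_v(w)\dd v$.

For $w\in\Dom H$, integration by parts gives
\begin{align*}
  \mathfrak e(w)&:=\operatorname{Re}\langle Hw,Gw\rangle-\|Xw\|^2\\
  &\phantom{:}=\int_\Omega\bigl(G\,a\nabla w\cdot\nabla\overline w-|a\nabla V\cdot\nabla w|^2\bigr)\dd x+\int_\Omega\beta|w|^2\dd x,
\end{align*}
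with a fixed bounded function $\beta$. The first integrand equals $|a^{1/2}\nabla V\wedge a^{1/2}\nabla w|^2$, so its integral is comparable to $\mathfrak t(w)$.

The operators $X$ and $G$ are noncommutative polynomials in $H$ and $V$. By \eqref{eq:dom} there is a subspace $\EE_0\subset\EE$ of finite codimension such that, for $w\in\EE_0$ and all $j$,
\[
  T_jw\in\Dom H,\qquad AT_jw=T_jAw,\qquad T_j^2Aw=T_jAw,\qquad A\in\{\Id,H,X,G\}.
\]
For such $w$ we have $\sum_j\mathfrak e(T_jw)=\mathfrak e(w)$ and $\sum_j\|T_jw\|^2=\|w\|^2$. Therefore
\begin{equation}\label{eq:energy}
  \sum_j\mathfrak t(T_jw)\leq C\bigl(\mathfrak t(w)+\|w\|^2\bigr),\qquad w\in\EE_0.
\end{equation}
The codimension of $\EE_0$ may depend on $L$, but the constant does not.

Fix an interval $I'\subset I$ on which $\|u\|_v^2\geq c_0$. Take a finite-dimensional subspace of $\mathrm C_c^\infty(I')$ whose dimension exceeds the codimension of $\EE_0$. For each $k\in\mathbb N$ it contains a function $\phi_k$ of unit $\LL$ norm with $w_k=\ee^{\ii kV}\phi_k(V)u\in\EE_0$. Along a subsequence $\phi_k\to\phi$, and then $\ee^{-\ii kV}T_jw_k\to\phi(V)\widehat T_ju$. For $w=w_k$ the right-hand side of \eqref{eq:energy} is at most a constant $C_1$. Lower semicontinuity gives
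\[
  \int_{I'}|\phi(v)|^2\sum_j\mathfrak t_v(\widehat T_ju)\dd v\leq C_1 .
\]
Thus $\sum_j\mathfrak t_v(\widehat T_ju)\leq C_1$ on a subset of $I'$ of positive measure.

Take $v$ in this subset. The indices with $\mathfrak t_v(\widehat T_ju)>(2C_1/c_0)m_j(v)$ contribute at most $c_0/2$ to $\sum_jm_j(v)\geq c_0$. The other nonzero $\widehat T_ju$, once normalised, form an orthonormal family on the hypersurface $\{V=v\}$. They are supported in $\overline\Omega$ and satisfy $\mathfrak t_v\leq2C_1/c_0$. By Rellich's theorem such a family has at most $C_2$ members. This bound is uniform in $v$, because finitely many boxes cover $\overline\Omega\cap V^{-1}(\overline I)$. Hence $\max_jm_j(v)\geq c_0/(2C_2)$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\Omega$, $H$ and $V$ be as in Section~1.1, and suppose that some convergent sequence of discretisations has bounded rank. Then:
\begin{enumerate}
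\item[(i)] In every box, the function $G$ in \eqref{eq:normal} depends on $v$ alone, and $B_vB_{v'}=B_{v'}B_v$ for all $v,v'\in I$.
\item[(ii)] In every boundary box, the function $h$ is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
In case A or case B, Lemmas~\ref{le:lip} and~\ref{le:large} give $\int_Im_j\dd v\geq c$ for some $j$. For large $L$ this contradicts Lemma~\ref{le:small}. So (ii) holds and $\CC$ is commutative.

In particular $[[B,G],G]=0$, and the ellipticity of $B_v$ gives $\nabla_sG=0$. Moreover, all the operators $\partial_v^kB_v$ commute with each other. The analytic coefficients of $[B_v,B_{v'}]$ thus vanish to infinite order at $v=v'$, and hence identically.
\end{proof}

As an example, take $H=-\Delta+q$ and $V=x_1$, the usual model of a particle in a laser field. Here $B_v=-\Delta_s+q(v,s)$, and (i) says that locally $q=q_1(x_1)+q_2(x_2,\ldots,x_d)$. Any other analytic $q$ forces unbounded rank.

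\section{The Laplacian in a convex domain}

For the Laplacian the conditions of Theorem~\ref{th:main} can be solved explicitly, and in a convex domain they are also sufficient.

\begin{theorem}\label{th:convex}
Let $H=-\Delta$, let $\Omega\subset\RR^d$ be bounded and convex, $d\geq2$, and let $V$ be non-constant and analytic near $\overline\Omega$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some convergent sequence of discretisations has bounded rank.
\item[(b)] There is a convergent sequence of Galerkin discretisations, with orthonormal bases, in which both matrices are semi-separable of rank at most one.
\item[(c)] After a rigid motion, $\Omega=\Omega_1\times\Omega_2\subset\RR^k\times\RR^{d-k}$, with coordinates $(y,z)$, and one of the following holds:
\begin{itemize}
\item $k=1$ and $V$ is a function of $y$;
\item $2\leq k\leq d$, $V$ is a function of $|y|$, and $\Omega_1$ is a ball centred at the origin, or the intersection of such a ball with an open convex cone with vertex at the origin.
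\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Assume (a).

\emph{The potential.} In a box we have $G=G(v)$, so $t=\int G^{-1/2}\dd v$ satisfies $|\nabla t|=1$. The level sets are therefore parallel hypersurfaces. Let $\mathsf A$ be the shape operator of the level set $t=0$. With a suitable sign convention, the principal symbol of $B$ at distance $t$ from it is $|(\Id+t\mathsf A)^{-1}\xi|^2$.

By Theorem~\ref{th:main}(i), these symbols Poisson commute. Differentiating at $t=0$, we find that $\langle\mathsf A\xi,\xi\rangle$ is conserved by the geodesic flow. That is, $\langle(\nabla_\xi\mathsf A)\xi,\xi\rangle=0$ for all tangent vectors $\xi$. By Codazzi's equation $\nabla\mathsf A$ is totally symmetric, so $\nabla\mathsf A=0$ and the principal curvatures are constant.

By F5, after a rigid motion we may take $t=y$ and $s=z$ with $k=1$, or else $t=|y|$ and $s=(y/|y|,z)$ with $k\geq2$. By analyticity, $\nabla V$ is parallel to $\nabla t$ throughout $\mathcal O$, away from the axis $y=0$ if $k\geq2$.

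\emph{The domain.} Let $\Sigma$ be the set of those $s$ whose coordinate line, or ray if $k\geq2$, meets $\Omega$. It is open and connected. By convexity, the intersection is an interval $h_-(s)<t<h_+(s)$, and $h_\pm$ are locally Lipschitz.

Theorem~\ref{th:main}(ii) shows that $h_\pm$ is constant near $s$, unless the corresponding endpoint is a critical point of $V$ or, if $k\geq2$, lies on the axis. Locally $V$ is a non-constant analytic function of $t$, so the exceptions account for only countably many values of $t$. The continuous functions $h_\pm$ thus have countable ranges, and are constant. Since $\Sigma$ is connected, $V$ depends only on $t$ in $\Omega$. This proves (c) if $k=1$.

Let $k\geq2$. Convexity excludes a concave inner boundary $|y|=h_->0$, so $h_-=0$. Suppose that $(\omega,z)$ and $(\omega',z')$ lie in $\Sigma$. Then $(0,z'')\in\overline\Omega$ for all $z''$ near $z'$. For small $\varepsilon>0$ we can choose such a $z''$ with $z'=\varepsilon z+(1-\varepsilon)z''$. Convexity gives $(\varepsilon t\omega,z')\in\Omega$ for $0<t<h_+$, so $(\omega,z')\in\Sigma$. Hence $\Sigma=\Sigma_1\times\Omega_2$ with $\Sigma_1\subset S^{k-1}$. Two open convex sets that agree off the axis are equal, and (c) follows.

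\emph{The converse.} Assume (c). Let $\psi_\ell(s)$, $\ell\in\mathbb N$, be the Dirichlet eigenfunctions of $\Omega_2$ if $k=1$, and the products of those of $\Sigma_1$ and $\Omega_2$ if $k\geq2$. The spaces $\{g(t)\psi_\ell(s)\}$ are mutually orthogonal for the $\LL$ inner product and for the forms of $H$ and $V$. In each of the first $n$ of them, let $g$ range over the span of the $n$ interior hat functions of a uniform mesh on $(h_-,h_+)$. As $n\to\infty$, these trial spaces approximate every element of $\HH_0^1(\Omega)$; for $k\geq2$ we use here that the axis has zero capacity.

Orthonormalise the hat functions in their natural order, one value of $\ell$ after another. Both matrices are then block diagonal. Within a block, if $w$ is orthogonal to the first $i$ hat functions, then its first $i+1$ nodal values obey $i$ independent linear equations. They are therefore determined up to a scalar. The forms of $H$ and $V$ between $w$ and the first $i$ hat functions depend only on these values. So the off-diagonal blocks have rank at most one.
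\end{proof}

Thus the only convex planar domains that admit bounded rank for some non-constant analytic potential are rectangles, discs and circular sectors. In a cube, $V$ must depend on a single Cartesian coordinate. In a simplex no such potential is possible.

\section{The growth of the rank}

The argument of Section~3 gives no rate. We now obtain one when the algebra generated by $H$ and $V$ is large enough.

Call the pair $H,V$ \emph{non-degenerate} if this algebra contains real functions $y_1,\ldots,y_d$ whose Jacobian is not identically zero. Natural candidates are
\[
  y_1=V,\qquad y_{i+1}=[X,y_i]=a\nabla V\cdot\nabla y_i .
\]
For $H=-\Delta$ and $V=\sum_jc_jx_j^2$ we have $y_i=4^{i-1}\sum_jc_j^ix_j^2$. By Vandermonde's formula, this pair is non-degenerate when the $c_j$ are distinct and nonzero. At any given point, the Jacobian of these candidates is therefore a nonzero polynomial in the derivatives of $V$. In this sense non-degeneracy is generic for the Laplacian.

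We write $\|\cdot\|_\sigma$ for the norm of $\HH^\sigma$.

\begin{theorem}\label{th:growth}
Let $H,V$ be non-degenerate, and fix a ball $\Omega_0$ with closure in $\Omega$. There is a constant $\nu$, and for every integer $\sigma\geq2$ a constant $c>0$, with the following property. Suppose that $\mathcal S_N\subset\HH_0^1(\Omega)$ satisfies
\begin{equation}\label{eq:acc}
  \inf_{w\in\mathcal S_N}\|f-w\|_1\leq\eta\|f\|_\sigma,\qquad f\in\mathrm C_c^\infty(\Omega_0),
\end{equation}
and that $H_N,V_N$ differ from the Galerkin operators by at most $\eta$ in the operator norm. Then the rank of the discretisation obeys
\[
  r\geq c\,\eta^{-(d-1)/(\sigma+\nu)} .
\]
\end{theorem}

\begin{proof}
We may assume that $\eta$ is small. Constants are independent of $\eta$ and of the discretisation.

After an affine change, $y=(y_1,\ldots,y_d)$ is a coordinate system on a subset of $\Omega_0$ containing the closure of $Q=\{y\in(-\pi,\pi)^d\}$. As before, we absorb the square root of the Jacobian into functions on $Q$. Put $X_i=\frac12[y_i,H]$, and let $(g_{ij})$ be the inverse of the matrix with entries $[X_i,y_j]=a\nabla y_i\cdot\nabla y_j$. Then
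\[
  \partial_i:=\partial/\partial y_i=\tfrac12\sum_j(g_{ij}X_j+X_jg_{ij}),
\]
since both sides are real and skew-symmetric with the same vector field. Thus $y_i$ and $\partial_i$ are obtained from $H$ and $V$ by linear combinations, products and the inversion of a non-vanishing function.

\emph{Step 1: approximate commutators.} Let $P$ be one of the projections of Lemma~\ref{le:tree}, for any weights. For $f,g\in\mathrm C_c^\infty(Q)$ put
\[
  \mathfrak c_A(f,g)=\langle Pf,A^*g\rangle-\langle PAf,g\rangle .
\]
We claim that, for $A=y_i$ and $A=\partial_i$, this form differs from one of rank at most $C\rho$ by at most
\begin{equation}\label{eq:err}
  C\eta\bigl(\|f\|_{\sigma+\mu}\|g\|_\mu+\|f\|_\mu\|g\|_{\sigma+\mu}\bigr),
\end{equation}
where $\mu$ does not depend on $\sigma$.

Let $\mathcal R$ be the Ritz projection onto $\mathcal S_N$. By \eqref{eq:acc}, $\|f-\mathcal Rf\|_1\leq C\eta\|f\|_\sigma$. In $\LL$ we also have
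\[
  \Pi_NHf=H_N\mathcal Rf+O(\eta\|f\|_1),\qquad \Pi_NVf=V_N\Pi_Nf+O(\eta\|f\|_\sigma).
\]
Hence $\mathfrak c_H$ and $\mathfrak c_V$ equal $\langle[H_N,P]\mathcal Rf,\mathcal Rg\rangle$ and $\langle[V_N,P]\Pi_Nf,\Pi_Ng\rangle$ up to errors \eqref{eq:err} with $\mu=2$. The claim now follows from finitely many applications of \eqref{eq:leibniz}, in the form
\begin{gather*}
  \mathfrak c_{A_1A_2}(f,g)=\mathfrak c_{A_2}(f,A_1^*g)+\mathfrak c_{A_1}(A_2f,g),\\
  \mathfrak c_{A^{-1}}(f,g)=-\mathfrak c_A(A^{-1}f,(A^*)^{-1}g).
\end{gather*}
Set $\nu=2\mu+d$ and $K=\lfloor\eta^{-1/(\sigma+\nu)}\rfloor$. We must prove that $\rho\geq cK^{d-1}$.

\emph{Step 2: translations in phase space.} Let $e_k=(2\pi)^{-d/2}\ee^{\ii k\cdot y}$, and fix a nonzero $\chi\in\mathrm C_c^\infty((-1,1)^d)$ with $0\leq\chi\leq1$. In this proof, $\Theta$ denotes the contraction from $\mathbb C^{K^d}$ to $\LL(Q)$ whose columns are $\chi e_k$, $k\in\{1,\ldots,K\}^d$. For $z=(b,\xi)\in[0,1]^d\times[0,K]^d$ put
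\[
  (W_zf)(y)=\ee^{\ii\xi\cdot y}f(y-b),\qquad A_z=\Theta^*W_z^*PW_z\Theta .
\]
For each fixed integer $\tau\geq0$, the norm of $W_z\Theta$ as a map into $\HH^\tau$ is at most $CK^\tau$.

Up to unimodular factors, $\partial A_z/\partial\xi_i$ and $\partial A_z/\partial b_i$ are the matrices of $\mathfrak c_{y_i}$ and $\mathfrak c_{\partial_i}$ on the columns of $W_z\Theta$. Their norms are at most $C$ and $CK$ respectively. By Step~1, each lies within $C\eta K^{\sigma+2\mu}\leq CK^{-d}$ of a matrix of rank at most $C\rho$. Their trace norms are therefore at most $C\rho$ and $C\rho K$. Integrating, we find that $A_z-A_0$ has trace norm at most $C\rho K$.

Let $\mathbb E$ denote the average over $z$. Since $0\leq A_0\leq\Id$,
\[
  \tr A_0^2\leq\mathbb E\tr(A_0A_z)+C\rho K=\tr(P\Gamma)+C\rho K,\qquad\Gamma=\mathbb E\,W_z\Theta A_0\Theta^*W_z^* .
\]
Plancherel's theorem gives $\int_{\RR^{2d}}|\langle g,W_zf\rangle|^2\dd z=(2\pi)^d\|f\|^2\|g\|^2$. Hence $\|\Gamma\|\leq CK^{-d}\tr A_0$.

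Let $\lambda\geq1$ be a constant to be chosen later; $C$ will not depend on it. Let $E$ be the projection onto the span of the $e_k$ with $|k|\leq\lambda K$, and put $E'=\Id-E$. Then $\|E'W_z\Theta\|\leq C/\lambda$. Using $\Gamma\leq2E\Gamma E+2E'\Gamma E'$, we obtain
\begin{equation}\label{eq:poincare}
  \tr A_0^2\leq C\bigl(K^{-d}\tr(PE)+\lambda^{-2}\bigr)\tr A_0+C\rho K .
\end{equation}

\emph{Step 3: the partition.} Apply Lemma~\ref{le:tree} with $\mu_n=\lambda^2K^{-d}\|E\varphi_n\|^2$, which is at most $1$ for large $K$. This gives projections $P_1,\ldots,P_J$ with $J\leq C\lambda^{d+2}$ and $\tr(P_jE)\leq2\lambda^{-2}K^d$. Put $\gamma=\sum_jP_j\Theta\Theta^*P_j$. Then $\tr\gamma\leq K^d$, and summing \eqref{eq:poincare} over $j$ gives
\begin{equation}\label{eq:upper}
  \tr\gamma^2=\sum_j\tr\bigl((\Theta^*P_j\Theta)^2\bigr)\leq C\lambda^{-2}K^d+CJ\rho K .
\end{equation}

\emph{Step 4: counting eigenvalues.} For small $\eta$ we have $H_N\geq0$. Let $F=(\Id+K^{-2}H_N)^{-1}\Pi_N$. If $f$ is a column of $\Theta$, then $\|f-\mathcal Rf\|_1\leq CK^{-d}$, and the Cauchy--Schwarz inequality gives
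\[
  \langle Ff,f\rangle\geq\frac{|\langle f,\mathcal Rf\rangle|^2}{\langle(\Id+K^{-2}H_N)\mathcal Rf,\mathcal Rf\rangle}\geq c_1>0 .
\]
The operator $F-\sum_jP_jFP_j=\sum_j[F,P_j]P_j$ has norm at most $1$ and rank at most $J\rho$. Therefore
\[
  \tr(F\gamma)\geq c_1K^d-J\rho .
\]
By the min--max principle and comparison with a cube containing $\Omega$, at most $CK^d$ eigenvalues of $F$ exceed $c_1/4$. Consequently
\[
  \tr(F\gamma)\leq\tfrac14c_1K^d+(CK^d\tr\gamma^2)^{1/2}.
\]
So either $J\rho\geq c_1K^d/2$, or $\tr\gamma^2\geq c_2K^d$ with $c_2>0$ independent of $\lambda$. Now fix $\lambda$ so large that the first term on the right of \eqref{eq:upper} is at most $c_2K^d/2$. Then $J$ is bounded, and both alternatives give $\rho\geq cK^{d-1}$.
\end{proof}

Call a sequence of Galerkin spaces \emph{spectrally accurate} if, for every $\sigma\geq2$, it obeys \eqref{eq:acc} with $\eta=O(N^{-(\sigma-1)/d})$. Letting $\sigma$ grow in Theorem~\ref{th:growth}, we obtain for non-degenerate pairs
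\begin{equation}\label{eq:rate}
  r\geq N^{1-1/d-o(1)} .
\end{equation}
This remains true after any self-adjoint compression of the matrices whose error decays faster than every power of $N$.

The exponent in \eqref{eq:rate} is sharp. Let $H=-\Delta$, let $V$ be a polynomial, and let $\Omega$ be a cube, a simplex or a ball. Let $b$ be the product of the polynomials that define its boundary, and take $\mathcal S_N=b\,\mathbb P_n$, where $\mathbb P_n$ consists of the polynomials of total degree at most $n$. These spaces are spectrally accurate, by standard polynomial approximation of $f/b$ (Canuto et al.\ 2006). As a basis take the W-functions of the weight $b^2$, ordered by degree.

The span of an initial segment of this basis lies between $b\,\mathbb P_{k-1}$ and $b\,\mathbb P_k$ for some $k\leq n$. Both $H$ and $V$ map it into $\mathbb P_{k+\ell}$, where $\ell=\deg b+\deg V$. The off-diagonal blocks thus have rank at most
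\[
  \dim\mathbb P_{k+\ell}-\dim\mathbb P_{k-1}=O(n^{d-1})=O(N^{1-1/d}).
\]
So, for non-degenerate polynomial potentials, W-functions in their natural order attain the best exponent among all spectrally accurate Galerkin methods.

\section{Reflections on semi-separability in several dimensions}

The theorems concern one basis and one tree, shared by two matrices. They do not exclude fast algorithms based on other structures, such as Kronecker sums, different orderings for $H_N$ and $V_N$, or formats that compress only well-separated blocks. For instance, $V=x_1+x_2^2$ in a square forces unbounded rank, although tensor-product methods deal with it easily. The theorems show that, outside the separable cases, bounded rank cannot be recovered by a better basis, so that some further structure is needed.

There is a parallel with the theorem of Robertson \& Seymour (1986), by which a graph has large treewidth exactly when it has a large grid minor. Here the two directions of the grid are the flow of $Y$ across the level sets of $V$ and the action of $\CC$ along them. In both settings, a configuration that cannot be divided cheaply rules out every tree at once.

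Two questions remain open. For degenerate pairs that fail the conditions of Theorem~\ref{th:main} we have proved only that the rank is unbounded. Must it grow like a power of $N$ for spectrally accurate methods? Also, in non-convex domains the conditions of Theorem~\ref{th:main} allow several product regions to be joined along level sets of $V$, as in an L-shaped domain with $V=x_1$. We do not know which of these junctions admit bounded rank.

\section*{References}
\begingroup
\small\parindent=0pt\parskip=3pt

Canuto, C., Hussaini, M.~Y., Quarteroni, A. \& Zang, T.~A. (2006), \emph{Spectral Methods: Fundamentals in Single Domains}, Springer.

Cecil, T.~E. \& Ryan, P.~J. (2015), \emph{Geometry of Hypersurfaces}, Springer.

Chandrasekaran, S., Epperly, E.~N. \& Govindarajan, N. (2019), `Graph-induced rank structures and their representations', arXiv:1911.05858.

Chen, T. \& Olver, S. (2026), `The QR factorization of a banded-plus-semiseparable matrix is computable in linear complexity with Householder reflections', arXiv:2606.13225.

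Hoffman, A.~J., Martin, M.~S. \& Rose, D.~J. (1973), `Complexity bounds for regular finite difference and finite element grids', \emph{SIAM J. Numer. Anal.} \textbf{10}, 364--369.

Iserles, A. (2023), `Orthogonal systems for time-dependent spectral methods', arXiv:2302.04217.

Iserles, A. (2025), `On semi-separability and differentiation matrices', arXiv preprint, December 2025.

Lam, T.~Y. (2001), \emph{A First Course in Noncommutative Rings}, 2nd edn, Springer.

Martin, M. \& Putinar, M. (1989), \emph{Lectures on Hyponormal Operators}, Birkh\"auser.

M\"uller, V. \& Tomilov, Y. (2020), `On interplay between operators, bases, and matrices', arXiv:2010.09126.

Reed, M. \& Simon, B. (1979), \emph{Methods of Modern Mathematical Physics III: Scattering Theory}, Academic Press.

Robertson, N. \& Seymour, P.~D. (1986), `Graph minors. V. Excluding a planar graph', \emph{J. Combin. Theory Ser. B} \textbf{41}, 92--114.

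Rowen, L.~H. (1980), \emph{Polynomial Identities in Ring Theory}, Academic Press.

Vandebril, R., Van Barel, M. \& Mastronardi, N. (2008), \emph{Matrix Computations and Semiseparable Matrices}, Vol.~1, Johns Hopkins University Press.

Voiculescu, D. (1979), `Some results on norm-ideal perturbations of Hilbert space operators', \emph{J. Operator Theory} \textbf{2}, 3--37.

Xia, J. (2021), `Multi-layer hierarchical structures', \emph{CSIAM Trans. Appl. Math.} \textbf{2}, 263--296.

\endgroup
\end{document}
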